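# Domain Tags and Knowledge Capacity: Junk Data Costs Fixed-Feature Models, but Not Gated Linear Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu and Li observed that junk data sharply reduces the knowledge a language model stores, and that tagging documents with their source largely repairs the damage. We prove such an effect for linear memories with one trainable gate per tag, and show that no fixed-feature model can exhibit it. Junk here means fresh examples with uniformly random values.

- Suppose that one unknown domain among $1/\rho$ equally frequent ones holds $N$ random facts over a fixed alphabet. Any fixed-feature model that fits the mixture about as well as guessing needs $\Omega(N/\rho)$ weights to learn a constant fraction of this knowledge, **even if it reads the tags**. This is tight.
- With gates, one useful domain and bounded, well-spread features, plain SGD pays only a logarithmic factor in exposures for the junk. For binary facts and sufficiently many random features, it stores **$2-\varepsilon$ bits per parameter after $O_\varepsilon(\log(1/\rho))$ exposures**.
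- With several domains, Gaussian features, a large alphabet, small weight decay and a small floor on the gates, **every stationary point** approximately fills its capacity in decreasing order of per-fact frequency.

## 1 Introduction

Knowledge capacity is the number of bits of factual knowledge that a model stores per parameter. Allen-Zhu and Li [2] measured it on synthetic biographies and found it very sensitive to data quality. When 7/8 of the tokens were junk, capacity at 100 exposures fell by a factor of 20. Prefixing the useful documents with a special token cut this factor to 2, although the model was never told what the token meant. Related benefits of source labels appear in [9, 15].

This raises three questions. Why should junk consume capacity if the model never memorizes it? How does gradient descent discover which tag matters? And when several domains hold knowledge, which ones get the capacity?

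Sharp capacity results for associative memories [4, 11], which follow [16], concern clean data. For mixtures, Gu et al. [12] show that an *optimal* learner of bounded capacity solves a knapsack problem, and they adopt that learner as a model of training. It remains to be explained why gradient training should behave this way.

We answer the three questions in a small nonlinear model: a linear memory whose output is multiplied by one trainable scalar per tag. Learned temperatures of this kind have been used to discount noisy data [14, 19]. Our contribution is to determine their effect on capacity.

**Our results.** Let $\rho$ denote the fraction of useful data.

- SECTION 3: FIXED FEATURES CANNOT USE TAGS TO RECOVER CAPACITY.
  - RESULT 1: Let the useful domain be a random one of $1/\rho$ equally frequent domains, and fix the alphabet. A fixed-feature model that fits the mixture and learns a constant fraction of the knowledge stores $O(\rho)$ bits per parameter. This holds for all features, optimizers, precisions and numbers of exposures.

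  *Remark* 1.1. This covers the linearization of any transformer at initialization. Separations from kernels such as [1, 13] concern structured targets. Here the target is a random table, which a kernel stores efficiently when there is no junk.

- SECTION 4: SGD FINDS THE USEFUL DOMAIN.
  - RESULT 2: With one useful domain and bounded, well-spread features, gated SGD competes with every predictor of bounded norm on that domain. For large models, the number of useful samples depends only logarithmically on $1/\rho$.
  - RESULT 3: For binary facts and random features, it approaches 2 bits per parameter at every fixed junk fraction.

- SECTION 5: TAGS ALLOCATE CAPACITY GREEDILY. These results assume Gaussian features, a large alphabet and mild regularization.
  - RESULT 4: All stationary points of the gated model approximately realize the knapsack allocation.
  - RESULT 5: Without tags, junk multiplies capacity by $\rho(2-\rho)$ in the limit.

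All proofs are in the appendix.

## 2 Preliminaries

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Knowledge and Junk

An example is a triple $(g,x,c)$ consisting of a tag $g\in[G]$, a name $x$ and a value $c\in[Q]$, where $Q\ge2$. Domain $g$ has probability $\pi_g>0$.

A *fact domain* samples uniformly from a fixed table of pairs $(x_i,c_i)$ whose values were drawn independently and uniformly. A *junk domain* draws a name and an independent uniform value afresh each time.

Let $\mathcal L_g$ be a model's expected cross-entropy for predicting $c$ in domain $g$. The training loss is $\mathcal L=\sum_g\pi_g\mathcal L_g$. Uniform guessing has loss $\log Q$, which is optimal on junk.

**Definition 2.1.** A model's *knowledge* of a domain with $N$ facts is $N(\log Q-\mathcal L_g)$ nats. Its *capacity ratio* is its knowledge in bits divided by its number of trainable parameters.

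This is the value term in the capacity ratio of [2]. We do not ask models to generate names.

### 2.2 Models and Training

Both models apply a softmax over $c$ to their logits.

- A **fixed-feature model** has logits $\langle\theta,\phi(g,x,c)\rangle$, with trainable $\theta\in\mathbb R^P$.
- A **gated linear memory** has logits $a_g\langle w,\phi(x,c)\rangle$, with trainable $w\in\mathbb R^P$ and $a\in\mathbb R^G$.

For the second model, write $\mathcal L_g(\theta)$ for the loss in domain $g$ when $a_gw=\theta$. On an example $(g,x,c)$ with predicted distribution $p$, SGD makes the simultaneous updates
$$w\leftarrow w+\eta a_g r,\qquad a_g\leftarrow a_g+\eta\langle w,r\rangle,\qquad r=\phi(x,c)-\sum_{c'}p(c')\phi(x,c').\tag{2.1}$$
Examples are drawn independently from the mixture.

## 3 Fixed Features vs Junk Data

Take $G\ge2$ domains, each of probability $\rho=1/G$ and each with an arbitrary distribution of names. Choose one domain $\star$ uniformly at random and give it $N$ facts with independent names from its distribution. The other domains are junk. The feature map may be anything chosen independently of $\star$ and the facts.

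> **Theorem 3.1.** For every $Q$ and $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. If $N\ge1/c_0$ and $P\le c_0N/\rho$, then with probability at least $1-\varepsilon$, every $\theta\in\mathbb R^P$ satisfies
> $$\mathcal L(\theta)\le\log Q+\rho\quad\Longrightarrow\quad\mathcal L_\star(\theta)\ge\log Q-\varepsilon .$$

*Remark* 3.2 (the hypothesis). A model can store more facts by making confident errors on junk, but its training loss is then worse than that of guessing. Junk therefore costs capacity because the model has to stay uncertain on it.

*Remark* 3.3 (tightness). When names are distinct, a separate block of $NQ$ generic features for each domain suffices to fit the mixture. This uses $NQ/\rho$ weights.

**Proof difficulties.** Features and weights are unbounded, and cross-entropy penalizes large logits only linearly. The model may also behave arbitrarily on unseen names in domain $\star$. We show that its logits on the facts must nevertheless lie near a small family of low-dimensional subspaces.

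## 4 Training Time vs Junk Data

Now let the useful domain $\star$ have probability $\rho$ and *any* distribution of pairs $(x,c)$. The remaining domains are junk, and their number and probabilities are arbitrary. Assume that, in every domain,
$$\sum_c\phi(x,c)=0,\qquad\|\phi(x,c)\|^2\le D,\qquad\mathbb E_x\sum_c\phi(x,c)\phi(x,c)^\top\preceq I.\tag{4.1}$$
The first condition is only a normalization. For binary facts and isotropic features, $D$ is of order $P$.

> **Theorem 4.1.** For every $R\ge1$ and $\varepsilon\in(0,1)$ there is $\alpha_0>0$ with the following property. Assume (4.1), and choose
> $$0<\alpha\le\min\{\alpha_0,\rho^2\},\qquad0<\eta\le\min\Big\{\frac{\varepsilon^2}{320R^2D},\alpha^3\Big\},\qquad n=\Big\lceil\frac{12R\log(1/\alpha)}{\varepsilon\eta}\Big\rceil.$$
> Run (2.1) from $w=0$ with all gates equal to $\alpha$. With probability at least $1-\varepsilon$, by the $n$-th useful sample it visits a point where
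> $$\mathcal L_\star(a_\star w)\le\min_{\|\theta\|\le R}\mathcal L_\star(\theta)+\varepsilon,\qquad\sum_{g\ne\star}\pi_g\big(\mathcal L_g(a_gw)-\log Q\big)\le\alpha .$$

When $D\ge\alpha^{-3}$, the largest allowed step gives $n=O(R^3\varepsilon^{-3}D\log(1/\alpha))$. The junk fraction enters only through the logarithm. The algorithm needs a lower bound on $\rho$, and it treats all tags identically.

The mechanism is a feedback loop. A gate scales both its domain's predictions and its domain's updates to $w$. On predictable data, the gate and the memory reinforce each other and grow exponentially. On junk, the gate's expected update points toward zero.

> **Corollary 4.2.** In the setting of Section 3, let $Q=2$, let names be uniform on the sphere of radius $\sqrt P$ in $\mathbb R^P$, and let $\phi(x,\pm)=\pm x/4$. Fix $\rho$ and $\varepsilon\in(0,1)$, and put $N=\lfloor(2-\varepsilon)P\rfloor$. For all large $P$, with probability at least $1-\varepsilon$, gated SGD reaches $\mathcal L_\star\le\varepsilon$ and $\mathcal L\le\log2+\rho$ after $O_\varepsilon(\log(1/\rho))$ exposures per fact on average.

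The capacity ratio can thus be made arbitrarily close to 2, which is Cover's threshold for fitting *clean* labels with these features [6]. On the same data, Theorem 3.1 limits every fixed-feature model to $O(\rho)$. With a single shared gate the memory is again a fixed-feature model, so the tag and the gate are both needed.

## 5 Competing Domains vs Scaling Laws

Put $L=\log Q$. Let the features $\phi(x,c)$ be independent $\mathcal N(0,LI_P)$ vectors, drawn afresh for junk. Fact domain $g$ holds $N_g=\lfloor\beta_gP/L\rfloor$ facts, or about $\beta_g$ nats per weight. The frequency of each of its facts is asymptotically proportional to $\nu_g=\pi_g/\beta_g$.

We fix $G$ and all $\pi_g,\beta_g$. We assume that there is at least one fact domain, and that the fact domains have distinct $\nu_g$. Let $f_g=1-\mathcal L_g/L$ be the fraction of domain $g$ that is learned.

The *greedy allocation* spends half a nat per weight on the most frequent facts. It assigns $f_g^*=0$ to junk, and to each fact domain it assigns
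$$f_g^*=\min\Big\{1,\ \frac1{\beta_g}\Big(\frac12-\sum_{h:\,\nu_h>\nu_g}\beta_h\Big)_+\Big\}.$$
This minimizes the training loss subject to that budget. The budget agrees with the known clean capacity of linear associative memories [4, 11].

We train with weight decay and a floor on the gates:
$$\text{minimize}\quad\frac{\mathcal L(a,w)}L+\frac\lambda2\big(\|w\|^2+\|a\|^2\big)\quad\text{subject to }a_g\ge\sqrt\lambda\text{ for all }g.\tag{5.1}$$

> **Theorem 5.1.** Fix $\varepsilon>0$. Take $\lambda>0$ sufficiently small, then $Q$ sufficiently large, then $P$ sufficiently large. With probability at least $1-\varepsilon$, **every** first-order stationary point of (5.1) satisfies $|f_g-f_g^*|\le\varepsilon$ for all $g$.

The theorem applies in particular to all limit points of projected gradient descent with a small step, from any initialization. It derives for this model the knapsack behavior postulated in [12]. A domain that falls below the cutoff is not learned, however long training continues.

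> **Proposition 5.2** (no tags). Remove the gates and minimize $\mathcal L(\theta)/L+\frac\lambda2\|\theta\|^2$. The following hold up to $\varepsilon$, with the same probability and order of limits.
>
> (a) If one fact domain has probability $\rho<1$ and load $\beta$, and the rest is junk, the model stores $\min\{\beta,\rho(2-\rho)/2\}$ nats per weight.
>
> (b) If there is no junk and $\sum_g\beta_g<1/2$, then $f_g=1$ for all $g$, whatever the probabilities $\pi_g$.

*Remark* 5.3. At $\rho=1/8$, junk reduces capacity by a factor of $64/15\approx4.3$, and tags remove this loss. A small set of heavily repeated facts does no harm as long as the total load fits. These are the qualitative patterns of Results 10–12 in [2]. We do not reproduce their numerical factors.

## 6 Conclusion

In our setting, junk costs every fixed-feature model a factor of order $1/\rho$ in capacity. One trainable scalar per tag removes this cost, and ordinary gradient training makes use of it without being told which domain is useful.

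Our positive results concern gated linear memories, and extending them to fully trained transformers is open. So is a bound on exposures for several useful domains: Theorem 4.1 treats one, and Theorem 5.1 gives no convergence rate.

# Appendix

## A Proof of Theorem 3.1

Center the features over $c$, which does not change predictions. For a centered logit vector $z\in\mathbb R^Q$, the excess loss on a uniform value is $J(z)=\log(Q^{-1}\sum_ce^{z_c})$. On centered vectors, $J$ is strictly convex and has a positive definite Hessian at its minimizer $0$. Therefore
$$J(z)\ge c_Q\sum_c\min\{z_c^2,|z_c|\}\tag{A.1}$$
for some $c_Q>0$.

Let $\mathcal B$ be the event that some $\theta$ violates the theorem. On $\mathcal B$, fix one such $\theta$ as a function of $\star$ and the facts. Since $\mathcal L_\star\ge0$,
$$\sum_{g\ne\star}\rho\,(\mathcal L_g-\log Q)\le\rho(1+\log Q).\tag{A.2}$$

**Step 1: a ghost sample.** Call a pair $(g,x)$ a *context*. Let $\delta>0$ be a small constant, to be chosen before $c_0$. Independently of everything else, draw $n=\lfloor\delta N/\rho\rfloor$ contexts, each with a uniform tag and a name from that tag's original name distribution.

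Let $y\in\mathbb R^{nQ}$ be their logits under $\theta$, and let $T$ be the set of coordinates with tag $\star$. By (A.1), (A.2) and Markov's inequality, conditionally on $\mathcal B$,
$$|T|+\sum_{j\notin T}\min\{y_j^2,|y_j|\}\le s:=C_Q\delta N\tag{A.3}$$
with probability at least $1/2$. We may assume $s\ge1$.

**Step 2: ghost logits determine most fact logits.** We use the exchangeability argument for leverage scores from [5]. Stack the features of the ghost contexts and of the $i$-th fact's context into an $(n+1)Q\times P$ matrix. Let $\Pi$ be the orthogonal projection onto its column space. Let $\ell_i$ be the trace of the diagonal block $\Pi_{ii}$ belonging to the fact.

After averaging over $\star$, these $n+1$ contexts are i.i.d. Hence $\mathbb E\ell_i\le P/(n+1)\le c_0/\delta$. For small $c_0$, with probability at least $1-\varepsilon/8$,
$$\sum_i\ell_i\le s/4.\tag{A.4}$$

Call fact $i$ *good* if $\ell_i\le1/2$. Under (A.4), at most $s/2$ facts are not good. For every parameter vector, the logits of a good fact satisfy $z_i=\Pi_{ii}z_i+\Pi_{i,\mathrm{ghost}}\,y$. Thus $z_i=M_iy$, where
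$$M_i=(I-\Pi_{ii})^{-1}\Pi_{i,\mathrm{ghost}},\qquad\|M_i\|_F^2\le4\ell_i.$$
Stacking over good facts gives $z=My$ with $\|M\|_F^2\le s$. The matrix $M$ depends only on contexts, and not on the values $c_i$.

**Step 3: few subspaces.** Let $u_j$ be the norm of column $j$ of $M$. Let $V_0$ be spanned by the columns in $T$, the columns with $u_j>1$, and the top $\lceil s\rceil$ left singular vectors of $M$. Under (A.3) and (A.4), $\dim V_0\le3s+1$.

The coordinates $j\notin T$ with $|y_j|\le1$ form a vector of norm at most $\sqrt s$. The remaining singular values of $M$ are at most $1$. So the image of this vector lies within $\sqrt s$ of $V_0$.

It remains to treat the coordinates $j\notin T$ with $|y_j|>1$ and $0<u_j\le1$. They satisfy $\sum|y_j|\le s$. We use a weighted form of Maurey's sampling argument [17]. Put each such $j$ into a set $S$ independently with probability $k_j=\min\{1,|y_j|u_j\}$, and replace $y_j$ by $\mathbf 1_{j\in S}\,y_j/k_j$. The expected squared error in the image is at most $\sum|y_j|u_j\le s$.

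Define $\omega(S)=\sum_{j\in S}\log(e/u_j^2)$, so that $|S|\le\omega(S)$. Since $u\log(e/u^2)\le2$ on $(0,1]$, we have $\mathbb E\,\omega(S)\le2s$. Some $S$ therefore has $\omega(S)\le6s$ and squared error at most $3s$. The number of sets of columns with $0<u_j\le1$ and $\omega(S)\le6s$ is at most
$$e^{6s}\sum_Se^{-\omega(S)}\le e^{6s}\prod_j(1+u_j^2)\le e^{7s}.$$

Adjoin the columns in $S$ to $V_0$. We conclude that $z$ lies within $3\sqrt s$ of one of at most $e^{7s}$ subspaces, each of dimension at most $10s$. This family is independent of the values $c_i$.

**Step 4: these subspaces cannot fit random values.** Let $p_i$ be the probability assigned to $c_i$. On $\mathcal B$ we have $\sum_i\log(Qp_i)>\varepsilon N$, and hence $\sum_i(p_i-1/Q)>\varepsilon N/Q$.

Each softmax probability is 1-Lipschitz in its logit vector. So some vector in one of the subspaces has probabilities $p_i'$ with
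$$\sum_{i\text{ good}}(p_i'-1/Q)\ge\frac{\varepsilon N}Q-\frac s2-3\sqrt{sN}\ge\frac{\varepsilon N}{2Q},\tag{A.5}$$
provided $\delta$ is small.

Compare all differences $z_{ic}-z_{ic'}$ with a finite grid of thresholds. A grid depending only on $Q$ and $\varepsilon$ determines every softmax probability within $\varepsilon/(4Q)$. These comparisons are $O_{Q,\varepsilon}(N)$ affine inequalities. In dimension at most $k\le m$, any $m$ affine inequalities have at most $(em/k)^k$ patterns. The whole family therefore has $\exp(O_{Q,\varepsilon}(\delta\log(1/\delta))N)$ patterns.

Choose one representative per pattern. Event (A.5) forces a sum of at least $\varepsilon N/(4Q)$ for some representative. For each representative, Hoeffding's inequality bounds this probability by $\exp(-\varepsilon^2N/(8Q^2))$. For small $\delta$ and large $N$, the union bound is at most $\varepsilon/8$.

Altogether $\frac12\Pr[\mathcal B]\le\varepsilon/8+\varepsilon/8$. ∎

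## B Proof of Theorem 4.1

The proof combines the balance between layers of a linear network [8, 18] with a gate-weighted convexity bound. The latter is related to the time rescaling in [3].

Asymptotic notation refers to $\alpha\to0$, with constants depending only on $R$ and $\varepsilon$. Put
$$\Lambda=\log(1/\alpha),\qquad W=7\sqrt R,\qquad\kappa=\frac{\varepsilon}{4R},\qquad T=\lceil2n/\rho\rceil.$$
Then $\eta n=O(\Lambda)$, $\eta T=O(\alpha^{-1/2}\Lambda)$ and $\eta^2T=o(\alpha^2)$. With probability $1-o(1)$, the first $T$ steps contain at least $n$ useful samples.

Stop the process after step $T$, after the $n$-th useful step, or once $\|w\|$ or $|a_\star|$ exceeds $W$, whichever comes first. All estimates below concern the stopped process.

### B.1 Junk Stays Small

Let $J_g(\theta)=\mathbb E_x\log(Q^{-1}\sum_ce^{\langle\theta,\phi(x,c)\rangle})$, with $x$ drawn from domain $g$. By (4.1), $J_g$ is convex and 1-smooth, with $J_g(0)=0$ and $\nabla J_g(0)=0$. For junk, $\mathcal L_g=\log Q+J_g$. For the useful domain,
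$$\mathcal L_\star(\theta)=\log Q+J_\star(\theta)-\langle\theta,\mu\rangle,\qquad\mu=\mathbb E_\star\phi(x,c),\qquad\|\mu\|\le1.$$
Conditionally on the past and on the tag, every predictable vector $h$ satisfies
$$\|r\|^2\le4D,\qquad\mathbb E\langle h,r\rangle^2\le4\|h\|^2.\tag{B.1}$$

**Gates.** On a junk step, $\mathbb E[a_g\langle w,r\rangle]=-\langle a_gw,\nabla J_g(a_gw)\rangle\le0$. Hence $Y=\sum_{g\ne\star}\pi_ga_g^2$ has drift at most $4\eta^2W^2$ per step. It follows that $\mathbb EY\le2\alpha^2$ at all times.

By the maximal inequality for nonnegative supermartingales, $\sup Y\le\alpha^{3/2}$ with probability $1-o(1)$. Before stopping, the excess junk loss is then at most $YW^2/2\le\alpha$.

**Memory.** Write $w=v+y$, where $v$ collects the useful updates and $y$ the junk updates. The predictable increment of $y$ has norm at most $\eta YW$. The sum of these norms has expectation $O(\eta T\alpha^2)=O(\alpha^{3/2}\Lambda)$.

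By (B.1), the martingale part $\xi$ of $y$ satisfies
$$\mathbb E\|\xi\|^2=O(\eta^2DT\alpha^2)=O(\alpha^{3/2}\Lambda),\qquad\mathbb E\langle\xi,\mu\rangle^2=O(\eta^2T\alpha^2)=o(\alpha^4).$$
The inequalities of Doob and Markov now give, with probability $1-o(1)$,
$$\sup\|y\|\le\alpha^{2/3},\qquad\sup|\langle y,\mu\rangle|\le\alpha^{4/3}.\tag{B.2}$$
The second bound is essential, because early in training $y$ can be much larger than $v$.

### B.2 The Useful Gate Grows

Index the useful steps by $s=0,1,\ldots$. Let $a_s,w_s,v_s,y_s$ be the useful gate and the three vectors just before step $s$. Put $\theta_s=a_sw_s$. The conditional mean of $r_s$ is
$$\bar r_s=-\nabla\mathcal L_\star(\theta_s)=\mu-\nabla J_\star(\theta_s),\qquad\|\bar r_s\|\le2.$$
Let $\theta^*$ minimize $\mathcal L_\star$ on the ball of radius $R$.

For a predictable sequence with $\|h_s\|\le H$, (B.1) and Doob's inequality give
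$$\sup_t\Big|\eta\sum_{s<t}\langle h_s,r_s-\bar r_s\rangle\Big|=o(H\alpha^{4/3})\tag{B.3}$$
with probability $1-o(1)$, because $\eta^2n=O(\alpha^3\Lambda)$. Apply this to the four sequences
$$w_s,\qquad a_s\theta^*,\qquad a_s^2w_s,\qquad a_sy_s\mathbf 1\{\|y_s\|\le\alpha^{2/3}\}.$$
Similarly, Markov's inequality gives, with probability $1-o(1)$,
$$\sum_s(a_{s+1}-a_s)^2=o(\alpha^2).\tag{B.4}$$

Work on the intersection of these events. Suppose, for a contradiction, that $\mathcal L_\star(\theta_s)>\mathcal L_\star(\theta^*)+\varepsilon$ at every useful step taken. Define $S_t=\eta\sum_{s<t}a_s$ and $B_t=\alpha+S_t$. We prove by induction that
$$\kappa B_t\le a_t\le5B_t,\qquad\|v_t\|\le2a_t,\qquad a_t^2\le7R.\tag{B.5}$$
This holds at $t=0$. Assume that it holds before $t$. Then $a_t>0$ by (B.4).

**Interference.** By (B.2) and smoothness,
$$|\langle y_s,\bar r_s\rangle|\le\alpha^{4/3}+\alpha^{2/3}Wa_s=O(\alpha^{1/3}B_t).$$
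Summing and using (B.3), we obtain
$$\eta\sum_{s<t}|\langle y_s,\bar r_s\rangle|=o(B_t),\qquad\eta\sum_{s<t}a_s\langle y_s,r_s\rangle=o(B_t^2).\tag{B.6}$$

**Upper bound.** By (B.3) and (B.6),
$$a_t\le\alpha+2\eta\sum_{s<t}\|v_s\|+o(B_t)\le\alpha+4S_t+o(B_t)\le5B_t.$$

**Balance.** Expand $a_{s+1}^2-a_s^2$ and $\|v_{s+1}\|^2-\|v_s\|^2$, and subtract. The terms $2\eta a_s\langle v_s,r_s\rangle$ cancel. By (B.4) and (B.6),
$$a_t^2=\alpha^2+\|v_t\|^2-V_t+o(B_t^2),\tag{B.7}$$
where $0\le V_t=\eta^2\sum_{s<t}a_s^2\|r_s\|^2\le20\eta DB_t^2\le\kappa^2B_t^2$.

**Progress.** Convexity gives $\varepsilon\le\langle\bar r_s,\theta^*\rangle-a_s\langle\bar r_s,w_s\rangle$. Multiply by $\eta a_s>0$, sum, and use (B.3):
$$\varepsilon S_t\le\langle v_t,\theta^*\rangle-\sum_{s<t}a_s^2(a_{s+1}-a_s)+o(\alpha).$$
By (B.4), the last sum equals $(a_t^3-\alpha^3)/3+o(\alpha)$. Therefore
$$\varepsilon S_t+a_t^3/3\le R\|v_t\|+o(\alpha).\tag{B.8}$$

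In particular, $\|v_t\|\ge4\kappa S_t-o(\alpha)$. Since $\alpha^2+16\kappa^2S_t^2\ge8\kappa^2B_t^2$, equation (B.7) yields $a_t\ge\kappa B_t$. It also yields $\|v_t\|^2\le a_t^2+2\kappa^2B_t^2\le4a_t^2$. Substituting this into (B.8) gives $a_t^2\le6R+o(1)$. This proves (B.5).

Consequently $\|w\|\le2\sqrt{7R}+\alpha^{2/3}<W$ and $|a_\star|<W$ throughout, so all $n$ useful steps are taken. But $B_{t+1}\ge(1+\eta\kappa)B_t$, which gives
$$B_n\ge\alpha e^{\eta\kappa n/2}\ge\alpha^{-1/2}.$$
For small $\alpha$, this contradicts $\kappa B_n\le\sqrt{7R}$. ∎

### B.3 Proof of Corollary 4.2

We use Gardner's capacity theorem [10, 20]. If $N/P$ tends to a limit below 2, there is $\gamma>0$ such that, with probability tending to one, some unit vector has inner product at least $\gamma$ with each of $N$ independent standard Gaussian vectors. Gaussian norms concentrate, so the same holds for the signed names $c_ix_i$ with margin $\gamma/2$.

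Some $\theta$ of norm $R=R(\varepsilon)$ therefore has $\mathcal L_\star(\theta)\le\varepsilon/2$. Since $N\ge P$, the standard bound on Gaussian singular values gives $N^{-1}\sum_ix_ix_i^\top\preceq5I$ with probability tending to one. Thus (4.1) holds with $D=P/16$.

Apply Theorem 4.1 with accuracy $\varepsilon/2$, with $\alpha=\min\{\alpha_0,\rho^2\}$, and with the largest allowed step. For large $P$, we have $n/N=O_\varepsilon(\log(1/\rho))$. The mixture loss is at most $\rho\varepsilon+(1-\rho)\log2+\rho^2$, which is at most $\log2+\rho$ because $\rho\le1/2$. ∎

## C Proof of Theorem 5.1

### C.1 The Limiting Loss

For $s\ge0$, define $\psi(s)=\max_{0\le t\le\sqrt2}(st-t^2/2)$. It equals $s^2/2$ for $s\le\sqrt2$, and $\sqrt2s-1$ otherwise. We use the free energy of the random energy model [7]: for independent standard Gaussians $Z_c$,
$$L^{-1}\log\sum_{c\le Q}e^{s\sqrt LZ_c}\to1+\psi(s)\quad\text{in mean, as }Q\to\infty.\tag{C.1}$$

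For a fact domain, let $e_g=\frac{\sqrt{\beta_g}}{LN_g}\sum_i\phi(x_i,c_i)$. These vectors are asymptotically orthonormal as $P\to\infty$. We orthonormalize them, which changes each by $o(1)$, and call their span $E$. Set
$$h_g(\theta)=1+\psi(\|\theta\|)-\langle\theta,e_g\rangle/\sqrt{\beta_g},\qquad F_g=(h_g)_+ .$$
For junk, omit the linear term.

**Lemma C.1.** Fix $K$, and let $P\to\infty$ and then $Q\to\infty$. With probability tending to one, the following hold for all $g$.

1. The function $\mathcal L_g/L$ is $O(1)$-Lipschitz.
2. Uniformly for $\|\theta\|\le K$, we have $\mathcal L_g(\theta)/L\ge F_g(\theta)-o(1)$.
3. Uniformly for $\theta\in E$ with $\|\theta\|\le K$, we have $\mathcal L_g(\theta)/L=F_g(\theta)+o(1)$.

*Proof.* For junk, use (C.1) and $\mathbb E\max_c|Z_c|=O(\sqrt L)$. Now consider a fact domain.

(1) There are at most $Q^{N_g}\le e^{\beta_gP}$ ways to select one value per name. By Gaussian concentration and a union bound, every selected feature matrix has operator norm $O(\sqrt{LP})$. Hence
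$$\frac1{N_g}\sum_i\max_c\langle\theta,\phi(x_i,c)\rangle^2=O(L^2\|\theta\|^2)\quad\text{for all }\theta.\tag{C.2}$$
Cross-entropy is 2-Lipschitz in the maximum norm of the logits, so the claim follows.

(2) Fix a small $\delta>0$ and a nonzero $\theta$ in the ball. Put $t=\min\{\|\theta\|,\sqrt2-\delta\}$. Each wrong value has logit at least $tL\|\theta\|$ with probability $Q^{-t^2/2-o(1)}$.

Say that a fact *fails* if it has fewer than half the expected number of such values. By Chernoff's bound, this has probability at most $\exp(-Q^\gamma)$ for some $\gamma(\delta)>0$. More than $\delta N_g$ facts fail with probability at most $2^{N_g}\exp(-\delta N_gQ^\gamma)$. Since $Q^\gamma/L\to\infty$, this permits a union bound over a $\delta$-net of size $(1+2K/\delta)^P$.

A fact that does not fail has loss at least
$$\Big(L\big(1+\psi(\|\theta\|)-O(\delta)\big)-\langle\theta,\phi(x_i,c_i)\rangle\Big)_+ .$$
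By (C.2) and Cauchy–Schwarz, the failing facts contribute $O(\sqrt\delta L)$ to the average of this expression. Jensen's inequality gives the claim on the net, with error $O(\sqrt\delta)$. Extend it by part (1), and let $\delta\to0$.

(3) Fix coefficients $b_h$ and let $\theta=\sum_hb_he_h$, using the vectors before orthonormalization. This $\theta$ is independent of the wrong features, so (C.1) applies to the wrong logits. The correct logit of a fact in domain $g$ has a self-term $(1+o(1))Lb_g/\sqrt{\beta_g}$. Its other terms have mean zero and total variance $O(L)$.

Each fact's loss divided by $L$ therefore approaches $F_g(\theta)$ in mean, and so does their average. A finite net of coefficients and part (1) give uniformity. ∎

### C.2 Stationary Points Pass to the Limit

Fix $\lambda$. Objective (5.1) is convex in $w$ and in $a$ separately, so a stationary point minimizes it in each block. Comparison with $w=0$ bounds $\|w\|$. Comparison with $a=(\sqrt\lambda,\ldots,\sqrt\lambda)$ then bounds $\|a\|$, by part (1) of the lemma. Both bounds are independent of $P$ and $Q$.

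Let $w_E$ be the projection of $w$ onto $E$. Since $\psi$ is increasing, $F_g(a_gw_E)\le F_g(a_gw)$. Compare $w$ with $w_E$ using parts (2) and (3). This gives $\frac\lambda2\|w-w_E\|^2=o(1)$.

Now consider the function
$$(a',w')\mapsto\sum_g\frac{\pi_g}L\mathcal L_g\big(a_gw'+(a_g'-a_g)w\big)+\frac\lambda2\big(\|w'\|^2+\|a'\|^2\big).\tag{C.3}$$
It is jointly convex and has the same gradient as (5.1) at $(a,w)$. Hence $(a,w)$ minimizes it globally subject to $a_g'\ge\sqrt\lambda$.

This is a statement about function values, so it survives the limit in Lemma C.1. Identify $E$ with a fixed Euclidean space through the basis $(e_g)$. Every limit point $(a,w)$ of stationary points has $w\in E$. It minimizes (C.3), with $F_g$ in place of $\mathcal L_g/L$, over $w'\in E$ and feasible $a'$. The learned fractions converge to $1-F_g(a_gw)$.

By compactness, it suffices to show that these limiting fractions tend to $f^*$ as $\lambda\to0$.

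### C.3 Solving the Limiting Conditions

Each $h_g$ is convex and continuously differentiable. The subgradients of $F_g$ are therefore $m_g\nabla h_g$ with $m_g\in[0,1]$, where $m_g=1$ if $h_g>0$ and $m_g=0$ if $h_g<0$.

The point $w=0$ violates the optimality condition in $w'$, because all gates are positive. So $\sigma=\|w\|>0$. Put
$$s_g=a_g\sigma,\qquad t_g=\frac{\langle w,e_g\rangle}{\sigma\sqrt{\beta_g}},\qquad\Theta=\sum_g\pi_gm_gs_g\psi'(s_g)+\lambda\sigma^2,$$
with $t_g=\nu_g=0$ for junk. Sums involving $\beta_g$ range over fact domains. Optimality in $w'$, together with $w\in E$, gives
$$\Theta t_g=m_g\nu_gs_g,\qquad\sum_g\beta_gt_g^2=1.\tag{C.4}$$
Optimality in $a'$ gives
$$\pi_gm_gs_g\big(t_g-\psi'(s_g)\big)\le\lambda a_g^2,\tag{C.5}$$
with equality for *free* gates, meaning those with $a_g>\sqrt\lambda$. By (C.4), the left sides of (C.5) sum to $\lambda\sigma^2$. Thus $\sigma\le\|a\|$.

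**Bounds uniform in $\lambda$.** A free gate has $m_g>0$ and $t_g>\psi'(s_g)$. If $s_g\ge\sqrt2$, then $h_g=s_g(\sqrt2-t_g)<0$, which contradicts $m_g>0$. Hence $s_g<\sqrt2$.

If the largest gate is free, it follows that $\sigma^4\le\sigma^2\|a\|^2\le2G$. Otherwise $\sigma^2\le G\lambda$. In both cases $\sigma=O(1)$, and gates at the floor have $s_g=O(\sqrt\lambda)$. For small $\lambda$, therefore, $\psi'(s_g)=s_g$ for every $g$.

Since $t_g\ge0$, the gates at the floor contribute at least $-\lambda\sigma^2$ to the sum of the left sides of (C.5). So $\sum_{\text{free}}a_g^2\le2\sigma^2$. This gives $a_g^2\le2\sigma^2+\lambda$ for all $g$, and $\Theta\le\sigma^2(2\sigma^2+2\lambda)$. Substituting (C.4) into (C.5), we get
$$\pi_gm_g(m_g\nu_g-\Theta)\le\lambda\Theta/\sigma^2=O(\lambda).$$
Moreover, $m_gs_g(t_g-s_g)\to0$. For free gates this follows from (C.5). For the others, $s_g\to0$ and $t_g$ is bounded.

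**The limit $\lambda\to0$.** Any limit point of $(m,s,t,\Theta)$ satisfies (C.4), $s_g\le\sqrt2$, and
$$m_g\nu_g\le\Theta,\qquad m_gs_g(t_g-s_g)=0,\qquad f_g=\min\{1,s_gt_g-s_g^2/2\},$$
with $m_g=1$ whenever $f_g<1$. If $t_g=0$, then $f_g\le0$, so $m_g=1$, $s_g=0$ and $f_g=0$. This covers all junk domains.

Suppose $\Theta=0$. Every fact domain then has $m_g=0$, hence $f_g=1$, hence $t_g^2\ge2$. By (C.4), $\sum_g\beta_g\le1/2$, so $f=f^*$.

Suppose $\Theta>0$. If $t_g>0$, then $m_g$ and $s_g$ are positive, so $t_g=s_g$, $m_g\nu_g=\Theta$ and $f_g=t_g^2/2$. Three conclusions follow:

- The budget is exhausted: $\sum_g\beta_gf_g=1/2$.
- If $\nu_g>\Theta$, then $m_g<1$, so $f_g=1$.
- If $\nu_g<\Theta$, then $t_g=0$, so $f_g=0$.

At most one domain has $\nu_g=\Theta$, so these conditions force $f=f^*$. ∎

### C.4 Proof of Proposition 5.2

By Lemma C.1 and strong convexity, the minimizer approaches that of $\sum_g\pi_gF_g(\theta)+\frac\lambda2\|\theta\|^2$ on $E$.

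(a) As $\lambda\to0$, the problem becomes
$$\min_{\sigma\ge0}\ \rho\big(1+\psi(\sigma)-\sigma/\sqrt\beta\big)_++(1-\rho)\big(1+\psi(\sigma)\big).$$
Suppose $\beta>\rho-\rho^2/2$. Dropping the positive part gives a lower bound that is uniquely minimized at $\sigma=\rho/\sqrt\beta<\sqrt2$. The bracket is positive there, so this point is the minimizer, and $\beta f=\rho-\rho^2/2$.

Otherwise, the bracket first vanishes at some $\sigma_0\le\rho/\sqrt\beta$. The objective decreases up to $\sigma_0$ and is larger afterwards, so $f=1$.

(b) The vector $\theta=\sum_g2\sqrt{\beta_g}\,e_g$ has $\|\theta\|^2<2$ and $F_g(\theta)=0$ for all $g$. The regularized minimum is thus at most $\lambda$, and every $f_g$ tends to $1$. ∎

# References

[1] Z. Allen-Zhu and Y. Li. What can ResNet learn efficiently, going beyond kernels? *NeurIPS*, 2019.

[2] Z. Allen-Zhu and Y. Li. Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405, 2024.

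[3] S. Azulay et al. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021.

[4] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[6] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

[7] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 1981.

[8] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[9] T. Gao et al. Metadata conditioning accelerates language model pre-training. *ICML*, 2025.

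[10] E. Gardner. The space of interactions in neural network models. *Journal of Physics A*, 1988.

[11] A. Giorlandino, S. Goldt, and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

[12] X. Gu, K. Lyu, J. Li, and J. Zhang. Data mixing can induce phase transitions in knowledge acquisition. arXiv:2505.18091, 2025.

[13] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[14] A. Kendall and Y. Gal. What uncertainties do we need in Bayesian deep learning for computer vision? *NeurIPS*, 2017.

[15] D. Krasheninnikov et al. Implicit meta-learning may lead language models to trust more reliable sources. *ICML*, 2024.

[16] E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. arXiv:2412.06538, 2024.

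[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[18] A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

[19] S. Saxena, O. Tuzel, and D. DeCoste. Data parameters: A new family of parameters for learning a differentiable curriculum. *NeurIPS*, 2019.

[20] M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. *Communications in Mathematical Physics*, 2003.
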